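\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of Prediction Error Rates for Covariate Selection in Joint Latent Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Node covariates in a network study can be screened by regressing each of them on estimated latent positions. For a penalized logistic regression of this kind, with $n$ nodes, $q$ covariates and positions estimated to within $\delta_\infty$, Crenshaw, Zhang and Onnela (2026) obtained a uniform prediction error rate of $O_p(\log q/n+\delta_\infty^2)$. We give a short proof of their theorem. A single inequality for the scalar logistic loss accounts for all of the measurement error, and it requires no preliminary bound on the estimator. Observed and estimated positions are covered by the same argument, and the only probabilistic tool is Hoeffding's inequality. The original sparsity and score concentration assumptions are not needed. The original strong convexity assumption cannot hold globally for the logistic loss. We use it at one point only, and we show that it can be dropped whenever the rate tends to zero or the penalties are applied to the average loss.
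\end{abstract}

\section{Introduction}

Network studies often record many attributes of each node, and investigators want to know which of them are related to the pattern of ties. Latent space models make this question precise by assigning each node a low-dimensional position that governs its edges \citep{Hoff2002}. In the joint model of \citet{Zhang2022}, the same positions also govern the attributes. \citet{Crenshaw2026} use this model for covariate selection. They regress each binary covariate on the estimated positions, with a group lasso penalty \citep{Meier2008} and a ridge term motivated by work on bounded measurement error \citep{Rosenbaum2010,Sorensen2018}. Their main result, Theorem 2, bounds the prediction error of these regressions.

The original proof, which is the only one we know of, spends most of its effort on the difference between the losses computed with the estimated and the true positions. It applies the mean value theorem in the coefficient vector, splits the resulting gradient in two, linearizes the mean function, and bounds a product of three matrices. The resulting bound involves a point between the true and the estimated coefficients. That point must be bounded before the error of the estimator is known, and its boundedness is asserted without proof. The case of observed positions is treated separately, by appeal to \citet{Meier2008}.

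We avoid these steps by comparing increments of the loss one node at a time. The error in the fitted linear predictor that is due to the positions has two parts. One involves only the true coefficient, and it shifts both ends of the increment equally. The other is already proportional to the error of the estimator. A scalar inequality, \eqref{eq:scalar} below, bounds the effect of both, and no intermediate coefficient appears.

The surrounding ideas are established ones. Comparing the objective at the estimator and at the truth, and then invoking curvature, is standard \citep{Negahban2012} and is also how \citet{Crenshaw2026} proceed. The stability of minimizers under Lipschitz perturbations is classical \citep[Section 4.4]{Bonnans2000}. \citet{Rosenbaum2010} and \citet{Sorensen2018} evaluate the effect of measurement error at the true coefficient, and \citet{Xu2010} relate design perturbations to norm penalties. Our removal of the curvature assumption uses convex localization, as in \citet[Lemma 2]{Hjort1993} and \citet[Lemma 3]{Chardon2024}; see \citet{Bach2010} and \citet{Kuchibhotla2018} for related bounds with an observed design. None of these results is assumed below.

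We make three contributions. First, we prove both theorems of \citet{Crenshaw2026} by one short argument, which gives an explicit bound for measurement error of any size. Second, we do so without their sparsity and score concentration assumptions. Third, we show when their strong convexity assumption can be removed as well.

\section{Model}

\subsection{Model Set Up and Notation}

Node $i\in\{1,\dots,n\}$ has latent position $Z_i\in\mathbb R^k$. The positions form the rows of $Z\in\mathbb R^{n\times k}$ and are centered, so that $\sum_i Z_i=0$. Write $\mu(t)=(1+e^{-t})^{-1}$. Given $Z$, the edges $A_{ii'}$, $i<i'$, and the covariates $Y_{ij}$, $1\le j\le q$, are independent, with
\begin{align*}
A_{ii'}&\sim\text{Bernoulli}\{\mu(\theta^A_{ii'})\}, & \theta^A_{ii'}&=\alpha_i+\alpha_{i'}+Z_i^\top Z_{i'},\\
Y_{ij}&\sim\text{Bernoulli}\{\mu(\theta^Y_{ij})\}, & \theta^Y_{ij}&=\gamma_j+Z_i^\top\beta_j .
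\end{align*}
Probabilities are conditional on $Z$. The dimension $k$ is fixed, while $q\ge2$ may vary with $n$. Constants do not depend on $n$, $q$ or $j$, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Estimation}

A first stage supplies estimated positions $\widehat Z=Z+U$. The error $U$, with rows $U_i$, may depend on $A$ and $Y$ in any way. For $y\in\{0,1\}$ and a design $X$ with rows $X_i$, define the logistic loss and its average by
\[
\rho_y(t)=\log(1+e^t)-yt,\qquad
\ell_j(b;X)=\frac1n\sum_{i=1}^n\rho_{Y_{ij}}(\gamma_j+X_i^\top b).
\]
For $\lambda>0$ and $\delta\ge0$, the estimator is any
\begin{equation}\label{eq:est}
\widehat\beta_j\in\arg\min_{b\in\mathbb R^k}\Big\{\ell_j(b;\widehat Z)+\lambda\|b\|+\frac\delta2\|b\|^2\Big\},
\end{equation}
and its error is $\Delta_j=\widehat\beta_j-\beta_j$. A minimizer exists because $\ell_j\ge0$ and $\lambda>0$. As in the theorems of \citet{Crenshaw2026}, the intercept is held at $\gamma_j$.

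Those authors write the objective with the summed loss $n\ell_j$, which amounts to dividing $\lambda$ and $\delta$ by $n$ in \eqref{eq:est}. Theorems \ref{thm1} and \ref{thm2} below require only upper bounds on the penalties, so they cover both conventions.

\section{Theoretical Results}

We state the rates for observed positions in Section \ref{s:obs} and for estimated positions in Section \ref{s:est}. Section \ref{s:free} removes the curvature assumption. The assumptions keep the numbers they have in \citet{Crenshaw2026}; their Assumptions 2 (sparsity) and 5 (score concentration) are omitted because we never use them. All proofs are in the appendix.

\subsection{Perfectly Observed $Z$}\label{s:obs}

Define the score and the remainder of the loss on the true design by
\[
S_j=\frac1n\sum_{i=1}^n Z_i\{\mu(\theta^Y_{ij})-Y_{ij}\},\qquad
Q_j(h)=\ell_j(\beta_j+h;Z)-\ell_j(\beta_j;Z)-S_j^\top h .
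\]

\begin{assumption}[Bounded linear predictors]\label{a1}
There are constants $M_1,M_2$ with $|\theta^A_{ii'}|\le M_1$ and $|\theta^Y_{ij}|\le M_2$ for all $1\le i,i'\le n$ and $1\le j\le q$.
\end{assumption}

\setcounter{assumption}{2}
\begin{assumption}[Design normalization]\label{a3}
The eigenvalues of $D=n^{-1}Z^\top Z$ lie in $[\nu,R^2]$ for constants $\nu,R>0$.
\end{assumption}

\begin{assumption}[Strong convexity at the estimator]\label{a4}
There is a constant $\kappa>0$ such that, with probability tending to one, $Q_j(\Delta_j)\ge\kappa\|\Delta_j\|^2/2$ for all covariates $j$ under consideration.
\end{assumption}

The original form of Assumption \ref{a4} asks for $Q_j(h)\ge\kappa\|h\|^2/2$ at every $h\in\mathbb R^k$, and so implies ours. That global form cannot be satisfied, because the remainder grows at most linearly. Indeed, since $0<\mu<1$,
\begin{equation}\label{eq:linear}
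Q_j(h)=\frac1n\sum_{i=1}^n\int_0^{Z_i^\top h}\{\mu(\theta^Y_{ij}+t)-\mu(\theta^Y_{ij})\}\,dt
\le\frac1n\sum_{i=1}^n|Z_i^\top h|\le R\|h\| .
\end{equation}
We therefore keep only the instance $h=\Delta_j$, which is the one used in the original proof.

\begin{theorem}[Prediction error rate, observed $Z$]\label{thm1}
Let $\widehat Z=Z$ and $\delta=0$, and let $C_1>0$ be any constant. Under Assumptions \ref{a1}, \ref{a3} and \ref{a4}:

(a) For fixed $j$ and $\lambda\le C_1\sqrt{k/n}$,
\[
\frac1n\|Z\Delta_j\|^2=O_p\Big(\frac kn\Big).
\]

(b) For $\lambda\le C_1\sqrt{\log q/n}$,
\[
\max_{1\le j\le q}\frac1n\|Z\Delta_j\|^2=O_p\Big(\frac{\log q}n\Big).
\]
\end{theorem}

\subsection{Accounting for $Z$ with Measurement Error}\label{s:est}

\setcounter{assumption}{5}
\begin{assumption}[Bounded measurement error]\label{a6}
Every entry of $U$ has absolute value at most $\delta_\infty$, which may vary with $n$.
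\end{assumption}

The following is the main theorem of \citet{Crenshaw2026}, under weaker hypotheses.

\begin{theorem}[Prediction error rate, estimated $\widehat Z$]\label{thm2}
Let $C_1,C_2>0$ be any constants and let $\delta\le C_2\delta_\infty$. Under Assumptions \ref{a1}, \ref{a3}, \ref{a4} and \ref{a6}:

(a) For fixed $j$ and $\lambda\le C_1\sqrt{k/n}$,
\[
\frac1n\|\widehat Z\Delta_j\|^2=O_p\Big(\frac1n+\delta_\infty^2\Big).
\]

(b) For $\lambda\le C_1\sqrt{\log q/n}$,
\[
\max_{1\le j\le q}\frac1n\|\widehat Z\Delta_j\|^2=O_p\Big(\frac{\log q}n+\delta_\infty^2\Big).
\]
\end{theorem}

\begin{corollary}
If $\delta_\infty=O(n^{-1/2})$, the rates in Theorem \ref{thm2} equal those in Theorem \ref{thm1}.
\end{corollary}

\subsection{Removing the Strong Convexity Assumption}\label{s:free}

The next result is not needed for Theorems \ref{thm1} and \ref{thm2}. It shows that their rates follow from conditions on the model, the first stage and the penalties alone. Put $\omega=\sqrt{k/n}$ in part (a) and $\omega=\sqrt{\log q/n}$ in part (b).

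\begin{theorem}[Prediction error rate without strong convexity]\label{thm3}
Theorem \ref{thm2} holds without Assumption \ref{a4} if either

(i) $\omega+\delta_\infty\to0$, or

(ii) $\lambda=C_1\omega$ and $\delta=C_2\delta_\infty$ in \eqref{eq:est}.

\noindent The same is true of Theorem \ref{thm1}, with $\delta_\infty=0$.
\end{theorem}

Some such condition is necessary. Take $k=1$, $n$ even, $Z_i=2(-1)^i$, all other parameters zero, and $\widehat Z_i=2Y_{i1}-1$, so that $\delta_\infty=3$. Then $\ell_1(b;\widehat Z)=\log(1+e^{-b})$. Under the summed-loss convention, both penalties in \eqref{eq:est} tend to zero. For large $n$ the estimator solves $(1+e^b)^{-1}=\lambda+\delta b$, so the prediction error $\widehat\beta_1^{\,2}$ diverges.

\section{Discussion}

The proof shows that estimating the positions affects the error bound in the same way as adding a multiple of $\delta_\infty$ to the lasso penalty. This comparison uses only that the loss and its derivative are Lipschitz. It involves $U$ only through its operator norm, so Assumption \ref{a6} can be weakened to the average bound $(nk)^{-1/2}\|U\|_F\le\delta_\infty$ in all of the results.

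The bound $M_1$ in Assumption \ref{a1} rules out vanishing edge probabilities, which is restrictive for sparse networks. It is not used in Theorems \ref{thm1} and \ref{thm2}, and Theorem \ref{thm3} uses it only to bound $\max_i\|Z_i\|$.

Like the original theorem, our results take the accuracy of the first stage as given. They do not determine how small $\delta_\infty$ is for a particular algorithm, and they do not address recovery of the set of active covariates.

\appendix
\section{Appendix}

\subsection{Notation and Consequences of the Assumptions}

Write $r_j=\|\Delta_j\|$, $\varepsilon=\sqrt k\,\delta_\infty$ and $B=M_2/\sqrt\nu$. Centering gives $\gamma_j^2+\beta_j^\top D\beta_j=n^{-1}\sum_i(\theta^Y_{ij})^2\le M_2^2$. Hence Assumptions \ref{a1}, \ref{a3} and \ref{a6} yield, for all $j$ and all $h\in\mathbb R^k$,
\begin{equation}\label{eq:norms}
|\gamma_j|\le M_2,\qquad \|\beta_j\|\le B,\qquad n^{-1/2}\|Zh\|\le R\|h\|,\qquad n^{-1/2}\|Uh\|\le\varepsilon\|h\| .
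\end{equation}
We treat parts (a) and (b) together. In part (a), let $J$ consist of the fixed covariate and let $\omega=\sqrt{k/n}$. In part (b), let $J=\{1,\dots,q\}$ and $\omega=\sqrt{\log q/n}$.

\subsection{Proof of Theorems \ref{thm1} and \ref{thm2}}

\begin{proof}
Theorem \ref{thm1} is the case $\delta_\infty=0$ of Theorem \ref{thm2}, so we prove the latter.

\medskip\noindent\textbf{Step 1: A scalar inequality.}
Let $\rho=\rho_y$, so that $|\rho'|\le1$ and $|\rho''|\le1/4$. Then $t\mapsto\rho(t+v)-\rho(t)$ is $|v|/4$-Lipschitz and $\rho$ is $1$-Lipschitz. Thus, for all real $\theta,u,v,w$,
\begin{equation}\label{eq:scalar}
\rho(\theta+v)-\rho(\theta)\le\rho(\theta+u+v+w)-\rho(\theta+u)+|w|+\tfrac14|u||v| .
\end{equation}
Take $y=Y_{ij}$, $\theta=\theta^Y_{ij}$, $u=U_i^\top\beta_j$, $v=Z_i^\top\Delta_j$ and $w=U_i^\top\Delta_j$. Averaging over $i$, and using the Cauchy--Schwarz inequality with \eqref{eq:norms}, gives
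\[
\ell_j(\widehat\beta_j;Z)-\ell_j(\beta_j;Z)\le\ell_j(\widehat\beta_j;\widehat Z)-\ell_j(\beta_j;\widehat Z)+\varepsilon(1+BR/4)\,r_j .
\]

\medskip\noindent\textbf{Step 2: Optimality.}
The penalty in \eqref{eq:est} is convex and has a subgradient of norm at most $\lambda+\delta B$ at $\beta_j$. Optimality of $\widehat\beta_j$ therefore gives $\ell_j(\widehat\beta_j;\widehat Z)-\ell_j(\beta_j;\widehat Z)\le(\lambda+\delta B)r_j$. By Step 1,
\begin{equation}\label{eq:main}
Q_j(\Delta_j)\le a_jr_j,\qquad\text{where } a_j=\|S_j\|+\lambda+\delta B+\varepsilon(1+BR/4).
\end{equation}
On the event in Assumption \ref{a4}, \eqref{eq:main} gives $r_j\le2a_j/\kappa$ and \eqref{eq:linear} gives $r_j\le2R/\kappa$. Hence
\begin{equation}\label{eq:explicit}
n^{-1/2}\|\widehat Z\Delta_j\|\le Rr_j+\varepsilon r_j\le\frac{2R}{\kappa}(a_j+\varepsilon),\qquad j\in J.
\end{equation}

\medskip\noindent\textbf{Step 3: The score.}
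Hoeffding's inequality \citep[Theorem 2]{Hoeffding1963} states that a sum $T$ of independent centered variables, lying in intervals of lengths $c_i$, satisfies $P(|T|\ge t)\le2\exp(-2t^2/\sum_ic_i^2)$ for $t>0$. Coordinate $l$ of $S_j$ is such a sum, with $\sum_ic_i^2=D_{ll}/n\le R^2/n$. A union bound gives
\[
P\Big(\max_{j\in J}\|S_j\|>C\omega\Big)\le2k|J|\exp\Big(-\frac{2C^2n\omega^2}{kR^2}\Big).
\]
In both parts the right side tends to zero as $C\to\infty$, uniformly in $n$ and $q\ge2$. With the stated penalties, it follows that
\begin{equation}\label{eq:rate}
\max_{j\in J}a_j=O_p(\omega+\delta_\infty).
\end{equation}
Substituting into \eqref{eq:explicit} and squaring proves both parts.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

\begin{proof}
Assumption \ref{a4} was not used in \eqref{eq:main} or \eqref{eq:rate}. Put $a=\max_{j\in J}a_j$ and $r=\max_{j\in J}r_j$.

\medskip\noindent\textbf{Step 1: Local curvature.}
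By Assumption \ref{a1}, $\|Z_i-Z_{i'}\|^2=\theta^A_{ii}+\theta^A_{i'i'}-2\theta^A_{ii'}\le4M_1$. As the positions are centered, $\|Z_i\|\le2\sqrt{M_1}$. For $\|h\|\le1$, every argument of $\mu$ in \eqref{eq:linear} thus has absolute value at most $M=M_2+2\sqrt{M_1}$. Since $\mu'\ge\mu'(M)$ on $[-M,M]$, we obtain $Q_j(h)\ge\kappa_0\|h\|^2/2$ with $\kappa_0=\nu\mu'(M)$. For $\|h\|>1$, convexity and $Q_j(0)=0$ give $Q_j(h)\ge\|h\|\,Q_j(h/\|h\|)\ge\kappa_0\|h\|/2$. Comparing these bounds with \eqref{eq:main},
\begin{equation}\label{eq:clip}
\min(r,1)\le2a/\kappa_0 .
\end{equation}
Because $r=\max(r,1)\min(r,1)$, we have
\[
\max_{j\in J}n^{-1/2}\|\widehat Z\Delta_j\|\le(R+\varepsilon)r\le\max(r,1)\,(2Ra/\kappa_0+\varepsilon).
\]
In view of \eqref{eq:rate}, it remains to show that $r=O_p(1)$.

\medskip\noindent\textbf{Step 2: Boundedness of the error.}
In case (i), $a=o_p(1)$, so \eqref{eq:clip} gives $r=o_p(1)$.

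In case (ii), comparing the objective at $\widehat\beta_j$ and at zero gives
\[
\lambda\|\widehat\beta_j\|+\frac\delta2\|\widehat\beta_j\|^2\le\ell_j(0;\widehat Z)\le M_2+1 .
\]
Hence $\|\widehat\beta_j\|\le1+(M_2+1)/(\lambda+\delta/2)$. By \eqref{eq:clip}, either $r\le1$ or $1\le2a/\kappa_0$. In both cases,
\[
r\le B+1+\frac{2(M_2+1)}{\kappa_0}\cdot\frac{a}{\lambda+\delta/2}.
\]
The last ratio is $O_p(1)$ by \eqref{eq:rate}, since $\lambda+\delta/2=C_1\omega+C_2\delta_\infty/2$.
\end{proof}

\end{document}
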